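\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Mn}{M_\natural}
\newcommand{\dmin}{d_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nuc}[1]{\|#1\|_*}
\DeclareMathOperator{\tr}{tr}
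\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Flat minima generalize for heavy-tailed\\ and ill-conditioned matrix sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the interpolating solutions of an overparameterized problem, those with a small Hessian trace often predict well. Ding, Drusvyatskiy, Fazel, and Harchaoui proved that such flat minima exactly recover a $d\times d$ matrix of rank $r$ from $O(rd)$ standard Gaussian or Gaussian bilinear measurements. We show that $O(rd)$ measurements suffice under only \emph{four moments} and a small-ball condition. The entries of a sensing matrix may be dependent, and its covariance may be any nonsingular Kronecker product, with no cost in the condition number. Four moments cannot be replaced by fewer. More precisely, for every moment exponent $q>2$, every rank, and every aspect ratio, we determine the worst-case sample complexity of flat minima up to constant factors. We also find the order of the worst-case failure probability. At bounded rank and $2<q\le 4$, the sample complexity is $d^{2q/(3q-4)}$. It follows that neither flatness nor small norm dominates the other as a recovery principle. The guarantees extend to shallow neural networks with quadratic activations.
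\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and only some of the fits are useful on new data. A long-standing proposal is to prefer the solutions at which the loss is {\bf flat} \cite{HS,Keskar}. When flatness is measured by the trace of the Hessian, this preference also has an algorithmic meaning: stochastic gradient descent with label noise drifts along the interpolating set so as to decrease the trace \cite{LWA}.

Low-rank matrix recovery is a nonlinear setting in which the proposal can be tested rigorously. Ding, Drusvyatskiy, Fazel, and Harchaoui \cite{DDFH} showed that flat solutions minimize a weighted nuclear norm, and deduced exact recovery for the standard Gaussian sensing ensembles. Gatmiry et al.\ \cite{Gatmiry} studied deeper factorizations under the restricted isometry property (RIP). St\'ephanovitch and Stromme \cite{SS} recently proved that label noise drives the iterates close to the ground truth, for standard Gaussian measurements. In these sensing results, the weights are nearly multiples of the identity. Flatness is then a small perturbation of {\bf small norm}, and it inherits the guarantees of nuclear norm minimization.

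Nuclear norm minimization itself tolerates heavy tails. It succeeds at the optimal sample size for independent entries with four moments \cite{KKRT}, and for quadratic sampling by vectors whose entries have $4+\delta$ moments \cite{HL}; see also \cite{McRae} for nonconvex landscapes under moment conditions. These results do not transfer to flat solutions. The weights are sample covariance matrices of the sensing matrices, and under heavy tails they are badly conditioned. This leads to our first question.
\begin{center}
{\em How heavy can the tails of the data be before flat minimizers stop recovering the truth?}
\end{center}

Data-dependent weights can also help. In matrix completion, for instance, weighting the nuclear norm compensates for nonuniform sampling \cite{SalSre,Foygel}. We therefore ask a second question.
\begin{center}
{\em Can flat minimizers succeed where norm-minimal ones fail, and conversely?}
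\end{center}

\subsection{Problem setting: matrix sensing with a general design}

Let $\Mn\in\RR^{d_1\times d_2}$ have rank $r\ge1$, and put $d=\max\{d_1,d_2\}$ and $\dmin=\min\{d_1,d_2\}$. Let $A_1,\dots,A_m$ be independent copies of a random matrix $A$, called the \emph{design}. Set $\cA(X)=(\ip{A_i}{X})_{i\le m}$ and $b=\cA(\Mn)$. For any width $k\ge r$, consider
\begin{equation}\label{eq:main}
\min_{L\in\RR^{d_1\times k},\;R\in\RR^{d_2\times k}}\ f(L,R):=\|\cA(LR^\top)-b\|_2^2,
\end{equation}
and let $\cS$ be its set of minimizers. We use the three notions of \cite{DDFH}. A pair $(L,R)\in\cS$ is
\begin{itemize}
\item {\bf flat} if its \emph{scaled trace} $\frac1{d_1}\tr\nabla^2_{LL}f+\frac1{d_2}\tr\nabla^2_{RR}f$ is smallest over $\cS$;
\item {\bf norm-minimal} if $\fro{L}^2+\fro{R}^2$ is smallest over $\cS$;
\item {\bf balanced} if $L^\top L=R^\top R$.
\end{itemize}
We say that \emph{flat solutions recover $\Mn$} if they exist and each satisfies $LR^\top=\Mn$. Our assumption on the design is the following.

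\begin{definition}[Regular design]\label{def:reg}
Fix $q>2$ and $K\ge1$, and let $\cV=\RR^{d_1\times d_2}$. A random matrix $Z\in\cV$ is \emph{$(q,K)$-standard} if
\begin{align}
\|u^\top Zv\|_{L_q}&\le K &&\text{for all unit vectors } u,v,\label{eq:mom}\\
\PP\{|\ip{Z}{X}|\ge \fro{X}/K\}&\ge 1/K &&\text{for all } X\in\cV.\label{eq:sb}
\end{align}
A design $A$ is \emph{$(q,K)$-regular} if $A=PZQ^\top$ for such a $Z$ and some deterministic invertible matrices $P,Q$. In the \emph{symmetric variant}, needed only for Section~\ref{sec:nn}, we require $d_1=d_2$ and $P=Q$, and $\cV$ is the space of symmetric matrices.
\end{definition}

The matrices $P,Q$ are unknown to the learner and appear in none of our sample size or probability bounds. If $Z$ is \emph{isotropic}, meaning $\EE\ip{Z}{X}^2=\fro X^2$ for all $X$, and if $\|\ip ZX\|_{L_q}\lesssim\fro X$, then \eqref{eq:sb} follows from the Paley--Zygmund inequality. Hence the following designs are regular:
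\begin{itemize}
\item $A=PZQ^\top$, where $Z$ has independent centered entries of variance one and bounded $q$th moments;
\item $A=xy^\top$, where $x,y$ are independent centered vectors with arbitrary nonsingular covariances, and the $L_q$ and $L_2$ norms of their linear functionals are comparable.
\end{itemize}
These families contain the Gaussian and the Gaussian bilinear ensembles of \cite{DDFH}, for every $q$.

\subsection{Main results and outline of the paper}

Section~\ref{sec:convex} recalls the convex program that describes flat solutions, and bounds its descent cone without using the condition numbers of the weights. Section~\ref{sec:kernel} supplies a substitute for RIP. Section~\ref{sec:recovery} combines the two, with the following outcome.

\begin{thm}[Four moments suffice (Informal)]\label{thm:inf1}
Let the design be $(q,K)$-regular with $q\ge4$, and let $m\gtrsim rd$. Then flat solutions recover $\Mn$ with probability at least $1-Cm^{1-q/4}(rd/m)^{q/4}$. They are nearly norm-minimal and nearly balanced after a deterministic change of coordinates, which is not needed for isotropic designs.
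\end{thm}

This keeps the optimal sample size of \cite[Theorem 1.1]{DDFH}. It removes Gaussianity, isotropy, the independence structure within a sensing matrix, and the condition $\dmin\gtrsim\log m$. For the two Gaussian ensembles, our argument also retains the exponential recovery probabilities of \cite{DDFH}; see Remark~\ref{rem:uniform}.

Theorem~\ref{thm:inf1} is a special case of a bound valid for all $q>2$, and Section~\ref{sec:lower} shows that this bound is sharp. Define
\begin{equation}\label{eq:psi}
\Psi:=m\left(\frac{\rho\,d^2}{m^3}\right)^{q/4},
\qquad\text{where}\qquad
\rho:=\max\left\{r,\ \min\left\{\frac{r^2m}{d^2},\,\dmin\right\}\right\}.
\end{equation}
Note that $\rho=r$ whenever $rm\le d^2$, and that $\Psi\le m^{1-q/4}(rd/m)^{q/4}$ whenever $m\ge rd$.

\begin{thm}[Sharp failure probability (Informal)]\label{thm:inf2}
Fix $q>2$ and a sufficiently large $K$. Let $k\ge\dmin$ and $rd\lesssim m\lesssim d_1d_2$. In the worst case over $(q,K)$-regular designs and targets of rank $r$, the probability that flat solutions fail to recover $\Mn$ is of order $\min\{1,\Psi\}$.
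\end{thm}

Consequently, the worst-case sample complexity of flat solutions has the order of
\begin{equation}\label{eq:mstar}
m_\star:=\min\{d_1d_2,\ \max\{rd,m_1\}\},
\quad
m_1:=\max\Big\{(rd^2)^{\frac{q}{3q-4}},\ \min\big\{r^{\frac q{q-2}},(\dmin d^2)^{\frac q{3q-4}}\big\}\Big\}.
\end{equation}
For $q\ge4$ this equals $rd$. For square matrices of bounded rank and $2<q<4$, it is of order $d^{2q/(3q-4)}$, which moves from $d$ to $d^2$ as $q$ decreases from $4$ to $2$.

The designs that attain the lower bound are isotropic, and norm-minimal solutions recover $\Mn$ from $O(rd)$ of their samples. In the other direction, there are ill-conditioned Gaussian designs for which flat solutions need $O(rd)$ samples, while norm-minimal solutions learn essentially nothing from $(d_1-r)d_2$ samples (Proposition~\ref{prop:norm}). Both parts of our second question thus have a positive answer.

Section~\ref{sec:nn} treats networks with one hidden layer and quadratic activations. There, \cite[Theorem 7.1]{DDFH} assumes standard Gaussian inputs and $d\gtrsim\log m$.

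\begin{thm}[Quadratic networks (Informal)]
Let the inputs be an arbitrary invertible linear image of a vector with independent standardized coordinates, whose eighth moments are bounded and whose fourth moments are bounded away from one. Then flat students recover a teacher with $r$ neurons from $O(rd)$ samples.
\end{thm}

Section~\ref{sec:concl} discusses the limits of these results.

\paragraph{Notation.}
The symbols $\fro\cdot$, $\op\cdot$, and $\nuc\cdot$ denote the Frobenius, operator, and nuclear norms, and $\|Y\|_{L_q}=(\EE|Y|^q)^{1/q}$. Unless stated otherwise, $c,C>0$ depend only on $q$ and $K$ and may change from line to line. For $k\ge\rank X$, we have by \cite[Lemma 1]{SreShr}
\begin{equation}\label{eq:var}
2\nuc X=\min\{\fro L^2+\fro R^2:\ LR^\top=X,\ L\in\RR^{d_1\times k},\ R\in\RR^{d_2\times k}\}.
\end{equation}
If $X=U\Sigma V^\top$ is a compact singular value decomposition, the minimum is attained by $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$, padded with zero columns. We call this pair the \emph{balanced factorization} of $X$.

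\section{The convex relaxation and its descent cone}\label{sec:convex}

This section passes to coordinates in which the weights have mean $I$, and then proves the deterministic estimate behind our upper bounds. The starting point is the following known description of flat solutions. Define positive semidefinite matrices $D_1,D_2$ by
\[
D_1^2=\frac1{md_2}\sum_{i=1}^mA_iA_i^\top,\qquad D_2^2=\frac1{md_1}\sum_{i=1}^mA_i^\top A_i .
\]

\begin{lemma}[{Scaled trace \cite[Lemmas 2.2 and 3.1, Theorem 3.2]{DDFH}}]\label{lem:str}
On $\cS$, the scaled trace equals $2m(\fro{D_1L}^2+\fro{D_2R}^2)$. If $D_1,D_2$ are invertible, then flat solutions exist, and their products are exactly the minimizers of $\nuc{D_1XD_2}$ subject to $\cA(X)=b$ and $\rank X\le k$. Each flat solution then satisfies $L^\top D_1^2L=R^\top D_2^2R$.
\end{lemma}

To prove recovery, it is therefore enough to show that $D_1,D_2$ are invertible and that $\Mn$ is the only solution of
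\begin{equation}\label{eq:cvx}
\min_{X\in\cV}\ \nuc{D_1XD_2}\qquad\text{subject to}\qquad\cA(X)=b.
\end{equation}
Our analysis of \eqref{eq:cvx}, through the proof of Theorem~\ref{thm:upper}, covers both variants of Definition~\ref{def:reg}. We always assume $\Mn\in\cV$.

\subsection{Whitening}

Set $\bar D_j=(\EE D_j^2)^{1/2}$ and $\sigma^2=\EE\fro A^2/(d_1d_2)$, and define
\[
Z_i=\sigma\bar D_1^{-1}A_i\bar D_2^{-1},\quad
S_j=\bar D_j^{-1}D_j^2\bar D_j^{-1},\quad
M=\bar D_1\Mn\bar D_2,\quad
\varphi(X)=\nuc{S_1^{1/2}XS_2^{1/2}}.
\]

\begin{lemma}[Whitening]\label{lem:white}
If $A$ is $(q,K)$-regular, then $\bar D_1,\bar D_2$ are invertible and the following hold.
\begin{enumerate}
\item Each $Z_i$ is $(q,2K^5)$-standard.
\item We have $\EE S_j=I$. There are deterministic unit vectors $v_l$ and weights $w_l\ge0$ summing to one such that
\begin{equation}\label{eq:Srep}
S_1=\frac1m\sum_{i=1}^m\sum_lw_l\,(Z_iv_l)(Z_iv_l)^\top.
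\end{equation}
The matrix $S_2$ has a representation of the same form with $Z_i^\top$ in place of $Z_i$.
\item For all $X$, we have $\nuc{D_1XD_2}=\varphi(\bar D_1X\bar D_2)$ and $\sigma\ip{A_i}X=\ip{Z_i}{\bar D_1X\bar D_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=PZ_0Q^\top$ with $Z_0$ standard, and put $\kappa=1/(2K^3)$. For unit vectors $u,v$, the projection of $uv^\top$ onto $\cV$ has squared norm at least $1/2$. Hence \eqref{eq:mom} and \eqref{eq:sb} give $\kappa\le\EE(u^\top Z_0v)^2\le K^2$. Diagonalizing $Q^\top Q$ and $P^\top P$, we see that the matrices
\[
T_1=\EE[Z_0Q^\top QZ_0^\top]/\fro Q^2,\qquad T_2=\EE[Z_0^\top P^\top PZ_0]/\fro P^2
\]
have eigenvalues in $[\kappa,K^2]$. The number $\theta=\tr(PT_1P^\top)/\fro P^2$ lies in the same interval. Now
\[
\bar D_1^2=\frac{\fro Q^2}{d_2}PT_1P^\top,\qquad
\bar D_2^2=\frac{\fro P^2}{d_1}QT_2Q^\top,\qquad
\sigma^2=\frac{\theta\fro P^2\fro Q^2}{d_1d_2}.
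\]
Thus $Z_i$ has the law of $\sqrt\theta\,E_1Z_0E_2^\top$, where $E_1=(PT_1P^\top)^{-1/2}P$ and $E_2=(QT_2Q^\top)^{-1/2}Q$. In the symmetric variant, $\bar D_1=\bar D_2$ and $E_1=E_2$. Since $E_j^\top E_j=T_j^{-1}$, the singular values of $E_j$ lie in $[1/K,\kappa^{-1/2}]$. So \eqref{eq:mom} holds for $Z_i$ with constant $K^2/\kappa=2K^5$. Likewise, for $X\in\cV$ we have $|\ip{Z_i}X|\ge\sqrt\kappa K^{-3}\fro X\ge\fro X/(2K^5)$ with probability at least $1/K$.

For the second claim, note that $S_1=\frac1m\sum_iZ_i\big(\bar D_2^2/(\sigma^2d_2)\big)Z_i^\top$, and diagonalize the middle factor, which has trace one. The third claim holds because $S_j^{1/2}\bar D_j$ and $D_j$ have the same Gram matrix, and so differ by an orthogonal left factor.
\end{proof}

In the rest of the analysis of \eqref{eq:cvx}, we rename $2K^5$ as $K$ and let $Z$ denote a copy of $Z_i$. We fix a compact singular value decomposition $M=U\Sigma V^\top$.

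\subsection{Descent directions under ill-conditioned weights}

The ratio $\nuc\Delta^2/\fro\Delta^2$ is an effective rank of $\Delta$. The next lemma bounds it for descent directions of $\varphi$. The first bound corresponds to the perturbative approach of \cite{DDFH}. The other two tolerate large eigenvalues of $S_1$ and $S_2$.

\begin{lemma}[Descent cone]\label{lem:cone}
Let $S_1,S_2\succeq\frac9{10}I$ be arbitrary. Put
\[
G_1=U^\top S_1U,\qquad G_2=V^\top S_2V,\qquad \omega=\fro{S_1U}^2+\fro{S_2V}^2.
\]
If $\varphi(M+\Delta)\le\varphi(M)$, then $\nuc\Delta^2\le16s\fro\Delta^2$ for each of the following values of $s$:
\begin{enumerate}
\item[(a)] $s=r\op{S_1}\op{S_2}$;
\item[(b)] $s=\omega+\fro{S_1-I}\fro{S_2-I}$;
\item[(c)] $s=\omega$, provided that $G_1,G_2\preceq\frac{11}{10}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_j=S_j^{1/2}$. The matrices $\tilde U=B_1UG_1^{-1/2}$ and $\tilde V=B_2VG_2^{-1/2}$ have orthonormal columns, and $B_1MB_2=\tilde U(G_1^{1/2}\Sigma G_2^{1/2})\tilde V^\top$. Let $O$ be the orthogonal polar factor of the middle matrix. Define
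\[
W=B_1\tilde UO\tilde V^\top B_2,\qquad N=(I-\tilde U\tilde U^\top)B_1\Delta B_2(I-\tilde V\tilde V^\top).
\]
The subgradient inequality for the nuclear norm at $B_1MB_2$ reads $\varphi(M+\Delta)\ge\varphi(M)+\ip W\Delta+\nuc N$. Therefore
\begin{equation}\label{eq:sub}
\nuc N\le|\ip W\Delta|.
\end{equation}
Let $J_1=I-UU^\top$, $J_2=I-VV^\top$, and $\Delta_\perp=J_1\Delta J_2$. Since $J_1B_1^{-1}\tilde U=0$ and $J_2B_2^{-1}\tilde V=0$, we have
\begin{equation}\label{eq:perp}
\Delta_\perp=J_1B_1^{-1}NB_2^{-1}J_2 .
\end{equation}
The matrix $\Delta-\Delta_\perp$ has rank at most $2r$ and Frobenius norm at most $\fro\Delta$. Hence $\nuc\Delta\le\sqrt{2r}\fro\Delta+\frac{10}9\nuc N$. In all three cases $s\ge0.81r$, so $\sqrt{2r}\le2\sqrt s$. It remains to prove
\begin{equation}\label{eq:goal}
\nuc N\le1.8\sqrt s\,\fro\Delta.
\end{equation}

For (a) and (b), put $H_1=\tilde U^\top S_1\tilde U$ and $H_2=\tilde V^\top S_2\tilde V$. Then
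\[
\fro W^2=\tr(H_1OH_2O^\top)=\tr H_1+\tr H_2-r+\ip{H_1-I}{O(H_2-I)O^\top}.
\]
The middle expression is at most $r\op{S_1}\op{S_2}$. To bound the last one, use $\fro{H_j-I}\le\fro{S_j-I}$ and $\tr H_1=\fro{S_1UG_1^{-1/2}}^2\le\frac{10}9\fro{S_1U}^2$, with its analogue for $H_2$. In both cases $\fro W^2\le\frac{10}9s$, and \eqref{eq:sub} gives \eqref{eq:goal}.

For (c), we absorb the contribution of $\Delta_\perp$ into the left side of \eqref{eq:sub}. By \eqref{eq:perp}, we have $\ip W{\Delta_\perp}=\ip O{F_1NF_2^\top}$, where
\[
F_1=\tilde U^\top B_1J_1B_1^{-1}=\tilde U^\top-G_1^{1/2}U^\top B_1^{-1}
\]
and $F_2$ is defined in the same way. Since $G_1^{1/2}U^\top B_1^{-1}\tilde U=I$, we obtain
\[
F_1F_1^\top=G_1^{1/2}U^\top S_1^{-1}UG_1^{1/2}-I\preceq\Big(\frac{10}9\cdot\frac{11}{10}-1\Big)I=\frac29I.
\]
The same holds for $F_2$, so $|\ip W{\Delta_\perp}|\le\frac29\nuc N$. Next, $WV=S_1UG_1^{-1/2}OG_2^{1/2}$, and similarly for $W^\top U$. Thus
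\[
\fro{W-J_1WJ_2}^2\le\fro{WV}^2+\fro{W^\top U}^2\le\tfrac{11}9\omega.
\]
As $\ip W{\Delta-\Delta_\perp}=\ip{W-J_1WJ_2}\Delta$, inequality \eqref{eq:sub} yields $\frac79\nuc N\le\sqrt{11\omega/9}\,\fro\Delta$. This implies \eqref{eq:goal}.
\end{proof}

\section{The kernel of the measurement map without RIP}\label{sec:kernel}

We now show that nonzero matrices in the kernel have effective rank of order at least $m/d$. This estimate and the lower bound on $S_j$ are one-sided, which is why they hold with exponential probability despite the heavy tails.

\begin{thm}[Kernel and lower spectrum]\label{thm:kernel}
For every $\delta\in(0,1)$ there are $c,c_0>0$, depending only on $q,K,\delta$, with the following property. Suppose $s_0:=c_0m/d\ge1$. Then with probability at least $1-e^{-cm}$,
\begin{enumerate}
\item $S_1\succeq(1-\delta)I$ and $S_2\succeq(1-\delta)I$;
\item every nonzero $X\in\cV$ with $\ip{Z_i}X=0$ for all $i$ satisfies $\nuc X^2>s_0\fro X^2$.
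\end{enumerate}
\end{thm}

The proof follows the plan of Lecu\'e and Mendelson \cite{LM} for sparse vectors. They combine the small-ball method \cite{KM} with Maurey's random approximation, which was used in this way by Oliveira \cite{Oliveira}. Their argument needs an upper bound on the empirical second moments in all coordinate directions. The matrix analogue of that bound, over all rank-one directions, can fail under our assumptions. Lemma~\ref{lem:quantile} replaces it with a bound on quantiles.

Write $\PP_m$ for the empirical law of $Z_1,\dots,Z_m$. Let $\cE(\ell,\tau)$ be the event that
\[
\big|\PP_m\{|\ip ZX|\ge t\}-\PP\{|\ip ZX|\ge t\}\big|\le\tau
\quad\text{for all $t\ge0$ and all $X\in\RR^{d_1\times d_2}$ of rank at most $\ell$}.
\]

\begin{lemma}[Uniform law at low rank]\label{lem:vc}
There is a numerical constant $C$ such that $m\ge C\ell d/\tau^2$ implies $\PP(\cE(\ell,\tau))\ge1-e^{-\tau^2m/2}$.
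\end{lemma}

\begin{proof}
The sets in question are $\{Z:\ip Z{LR^\top}^2-t^2\ge0\}$, where $L,R$ have $\ell$ columns. They are defined by one polynomial inequality of bounded degree with $n=\ell(d_1+d_2)+1$ real parameters. Such a class has VC dimension $O(n)$ by \cite[Theorem 2.2]{GJ}. The expected supremum of the deviations is therefore $O(\sqrt{n/m})$ by \cite[Theorem 8.3.23]{HDP}, and this is at most $\tau/2$. The bounded differences inequality finishes the proof.
\end{proof}

\begin{lemma}[From rank one to every rank]\label{lem:quantile}
On $\cE(1,\tau)$, for all $t>0$ and all matrices $L,R$ with $d_1$ and $d_2$ rows, respectively,
\[
\PP_m\{\fro{L^\top ZR}\ge t\}\le\frac{64K^2\fro L^2\fro R^2}{t^2}+16\tau .
\]
\end{lemma}

\begin{proof}
Let $g,h$ be independent standard Gaussian vectors. For a fixed matrix $B$, the variable $g^\top Bh$ has second moment $\fro B^2$ and fourth moment at most $9\fro B^4$. By the Paley--Zygmund inequality, $|g^\top Bh|\ge\fro B/2$ with probability at least $1/16$. Apply this to each $B=L^\top Z_iR$. Then use $\cE(1,\tau)$, Chebyshev's inequality, and \eqref{eq:mom} to get
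\[
\PP_m\{\fro{L^\top ZR}\ge t\}
\le16\,\EE_{g,h}\PP_m\{|(Lg)^\top Z(Rh)|\ge t/2\}
\le16\,\EE_{g,h}\Big[\frac{4K^2\|Lg\|_2^2\|Rh\|_2^2}{t^2}+\tau\Big].
\]
The right side equals the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Choose $T$ with $K^qT^{1-q/2}=\delta/2$. Set
\[
\tau=\min\{\delta/(2T),\,1/(136K)\},\qquad \ell=\lceil2^{17}K^6s_0\rceil\le2^{18}K^6c_0m/d.
\]
For small enough $c_0$, Lemma~\ref{lem:vc} shows that $\cE(\ell,\tau)$ has probability at least $1-e^{-cm}$. Fix a sample in this event.

For unit vectors $u,v$, we have
\[
\frac1m\sum_i(u^\top Z_iv)^2\ge\int_0^T\PP_m\{(u^\top Zv)^2\ge t\}\,dt
\ge\EE\min\{(u^\top Zv)^2,T\}-T\tau\ge\EE(u^\top Zv)^2-\delta .
\]
Averaging over $v=v_l$ as in \eqref{eq:Srep} gives $u^\top S_1u\ge1-\delta$. The argument for $S_2$ is the same.

For the second claim, take $X\in\cV$ with $\fro X=1$ and $\nuc X^2\le s_0$. We must show that some $\ip{Z_i}X$ is nonzero. Let $(L,R)$ be the balanced factorization of $X$, so that $\fro L^2\fro R^2\le s_0$. Using independent standard Gaussian vectors $g_j$, form the random matrix
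\[
Y=\frac1\ell\sum_{j=1}^\ell(Lg_j)(Rg_j)^\top,
\]
which has rank at most $\ell$. For each fixed $B$, the variable $\ip BY$ has mean $\ip BX$ and variance at most $2\fro{L^\top BR}^2/\ell$.

First take $B=X$. Since $\fro{L^\top XR}\le1$, we have $\ip XY\ge1/2$ with probability at least $1-8/\ell$. In that case the projection of $Y$ onto $\cV$ has norm at least $1/2$. Because $Z\in\cV$, condition \eqref{eq:sb} and the event $\cE(\ell,\tau)$ give
\[
\EE_Y\PP_m\Big\{|\ip ZY|\ge\frac1{2K}\Big\}\ge\frac1K-\tau-\frac8\ell .
\]
Next take $B=Z_i$, and separate the indices according to whether $\fro{L^\top Z_iR}\ge t$. Lemma~\ref{lem:quantile} and Chebyshev's inequality give
\[
\EE_Y\PP_m\Big\{|\ip Z{Y-X}|\ge\frac1{4K}\Big\}\le\frac{64K^2s_0}{t^2}+16\tau+\frac{32K^2t^2}\ell .
\]
With $t^2=2^9K^3s_0$, each of $17\tau$, $8/\ell$, $64K^2s_0/t^2$, and $32K^2t^2/\ell$ is at most $1/(8K)$. Subtracting the two displays, we conclude that $\PP_m\{|\ip ZX|\ge1/(4K)\}\ge1/(2K)>0$.
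\end{proof}

\section{Flat minima under moment conditions}\label{sec:recovery}

This section proves the recovery guarantee, and then shows that flat solutions are nearly norm-minimal and nearly balanced.

\subsection{Exact recovery}

\begin{thm}[Exact recovery]\label{thm:upper}
Let $A$ be $(q,K)$-regular with $q>2$, let $\Mn$ have rank $r$, and suppose $m\ge Crd$. With probability at least $1-C\Psi$, the matrices $D_1,D_2$ are invertible and $\Mn$ is the only solution of \eqref{eq:cvx}. For $\cV=\RR^{d_1\times d_2}$, flat solutions of \eqref{eq:main} then recover $\Mn$ at every width $k\ge r$. If $m\ge Cd_1d_2$, the same conclusions hold with probability at least $1-e^{-cm}$.
\end{thm}

We need tail bounds for the quantities in Lemma~\ref{lem:cone}. They come from the following form of the Fuk--Nagaev inequality.

\begin{lemma}[Heavy-tailed averages]\label{lem:fn}
Let $X_1,\dots,X_m$ be independent copies of a random vector $X$ in a Euclidean space. Suppose $\big\|\|X\|\big\|_{L_{q/2}}\le\alpha$, and $\|\ip HX\|_{L_{q/2}}\le\beta$ for all unit vectors $H$. Then for $t\ge4\alpha/\sqrt m$,
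\[
\PP\Big\{\Big\|\frac1m\sum_iX_i-\EE X\Big\|>t\Big\}\le Cm\Big(\frac\alpha{mt}\Big)^{q/2}+\exp\Big(-\frac{mt^2}{12\beta^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $p=q/2$ and $\Xi=\sum_i(X_i-\EE X)$. If $p\le2$, symmetrization and Jensen's inequality give $\EE\|\Xi\|^p\le2^p\,\EE(\sum_i\|X_i\|^2)^{p/2}\le2^pm\alpha^p$, and Markov's inequality applies. If $p>2$, the inequality of Einmahl and Li \cite[Theorem 4]{EL} states that for all $y>0$,
\[
\PP\{\|\Xi\|\ge2\,\EE\|\Xi\|+y\}\le e^{-y^2/(3\Lambda)}+C_p\,m\,\EE\|X-\EE X\|^p/y^p,
\qquad \Lambda=m\sup_{\|H\|=1}\operatorname{Var}\ip HX .
\]
Here $\Lambda\le m\beta^2$ and $\EE\|\Xi\|\le\sqrt m\,\alpha\le mt/4$. Take $y=mt/2$.
\end{proof}

\begin{lemma}[Blocks of the weights]\label{lem:blocks}
Let $F\in\RR^{d_j\times n}$ and $F'\in\RR^{d_j\times n'}$ be deterministic matrices with orthonormal columns. If $t\ge4K^2\sqrt{nn'/m}$, then
\[
\PP\{\fro{F^\top(S_j-I)F'}>t\}\le Cm\Big(\frac{nn'}{m^2t^2}\Big)^{q/4}+e^{-cmt^2/n'} .
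\]
\end{lemma}

\begin{proof}
Take $j=1$. By \eqref{eq:Srep}, the matrix $F^\top S_1F'$ is an average of independent copies of
\[
X=\sum_lw_l(F^\top Zv_l)(F'^\top Zv_l)^\top.
\]
Minkowski's inequality in $L_{q/2}$ and \eqref{eq:mom} give $\big\|\|F^\top Zv_l\|_2\big\|_{L_q}\le K\sqrt n$, and similarly for $F'$. By Cauchy--Schwarz we may take $\alpha=K^2\sqrt{nn'}$ in Lemma~\ref{lem:fn}. Expanding $H$ in its singular value decomposition gives $\|\ip HX\|_{L_{q/2}}\le K^2\nuc H$. So we may take $\beta=K^2\sqrt{n'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cF_0$ be the event of Theorem~\ref{thm:kernel} with $\delta=1/10$, and let $s_0=c_0m/d$. Assume $m\ge C_1rd$ for a large constant $C_1$, so that in particular $r\le s_0/256$. Consider the events
\begin{align*}
\cF_1&=\big\{\fro{(S_1-I)U}^2\le s_0/256\ \text{ and }\ \fro{(S_2-I)V}^2\le s_0/256\big\},\\
\cF_2&=\big\{\fro{G_j-I}\le1/10\ \text{ for }j=1,2\big\},\\
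\cF_3&=\big\{\fro{S_j-I}^2\le s_0d_j^2/(32d_1d_2)\ \text{ for }j=1,2\big\}.
\end{align*}
We claim that the conclusion holds on $\cF_0\cap\cF_1\cap(\cF_2\cup\cF_3)$. Invertibility follows from $\cF_0$. Suppose $X$ is feasible for \eqref{eq:cvx} with objective value at most that of $\Mn$, and put $\Delta=\bar D_1(X-\Mn)\bar D_2\in\cV$. By Lemma~\ref{lem:white}, we have $\varphi(M+\Delta)\le\varphi(M)$ and $\ip{Z_i}\Delta=0$ for all $i$. On $\cF_1$ we have $\omega\le4r+s_0/64\le s_0/32$. On $\cF_3$ we have $\fro{S_1-I}\fro{S_2-I}\le s_0/32$. Apply Lemma~\ref{lem:cone}(c) on $\cF_2$ and Lemma~\ref{lem:cone}(b) on $\cF_3$. Either way $\nuc\Delta^2\le s_0\fro\Delta^2$, and $\cF_0$ forces $\Delta=0$.

We now bound the probabilities. For large $C_1$, Lemma~\ref{lem:blocks} applies with $(n,n')=(d_j,r)$ and with $(n,n')=(r,r)$. It gives
\[
\PP(\cF_1^c)\le Cm\Big(\frac{rd^2}{m^3}\Big)^{q/4}+2e^{-cm^2/(rd)},\qquad
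\PP(\cF_2^c)\le Cm\Big(\frac{r^2}{m^2}\Big)^{q/4}+2e^{-cm/r}.
\]
If $r^2m\le\dmin d^2$, both polynomial terms are at most $C\Psi$, and we use $\cF_2$. Otherwise we use $\cF_3$. In that case $\rho=\dmin$ and $m^2\ge C_1r^2m>C_1\dmin d^2$. Hence Lemma~\ref{lem:blocks} applies with $n=n'=d_j$, and
\[
\PP(\cF_3^c)\le Cm\Big(\frac{\dmin d^2}{m^3}\Big)^{q/4}+2e^{-cm^2/d^2},
\qquad\text{where}\quad\frac{m^2}{d^2}>\frac{m\,\dmin}{r^2}\ge\frac mr .
\]
In both cases the total failure probability is at most $C\Psi+5e^{-cm/r}$. Since $m/r\ge\sqrt m$ and $\Psi\ge m^{1-3q/4}$, the second term is at most $C\Psi$.

Finally, if $m\ge d_1d_2/c_0$, then $s_0\ge\dmin$. Every matrix satisfies $\nuc\Delta^2\le\dmin\fro\Delta^2$, so $\cF_0$ alone suffices.
\end{proof}

\begin{remark}[Light tails]\label{rem:uniform}
By Lemma~\ref{lem:cone}(a), all targets of rank $r$ are recovered simultaneously on $\cF_0$ whenever $m\ge Crd\op{S_1}\op{S_2}$. For the Gaussian and Gaussian bilinear ensembles we have $S_j=D_j^2$. Under the hypotheses of \cite[Lemmas 4.4, 4.8, and 4.9]{DDFH}, these norms are bounded with exponentially high probability. This reproduces the recovery probabilities of \cite{DDFH}.
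\end{remark}

\subsection{Regularity of flat solutions}

Near minimality and near balancedness hold at $m\gtrsim rd$ for every $q>2$, even in the regime where exact recovery can fail. For an isotropic design, $\bar D_1$ and $\bar D_2$ below are identity matrices.

\begin{thm}[Regularity]\label{thm:reg}
Let $A$ be $(q,K)$-regular with $q>2$, let $\delta\in(0,1)$, and allow $C$ to depend on $\delta$. Suppose $m\ge Crd$. With probability at least $1-Cm^{1-q/2}$, for every flat solution $(L_f,R_f)$, the matrices $L=\bar D_1L_f$ and $R=\bar D_2R_f$ satisfy
\begin{align*}
\fro L^2+\fro R^2&\le\frac{1+\delta}{1-\delta}\ \min_{(L',R')\in\cS}\big(\fro{\bar D_1L'}^2+\fro{\bar D_2R'}^2\big),\\
\nuc{L^\top L-R^\top R}&\le\frac{4\delta}{1-\delta}\,\nuc{\bar D_1\Mn\bar D_2}.
\end{align*}
On the same event, every pair attaining the displayed minimum has product $\Mn$.
\end{thm}

\begin{proof}
Work on the event of Theorem~\ref{thm:kernel}, with $s_0\ge16r$, and let $\nu=\nuc M$. Lemma~\ref{lem:cone}(a), applied with identity weights, shows that $\Mn$ is the only minimizer of $\nuc{\bar D_1X\bar D_2}$ subject to $\cA(X)=b$. By \eqref{eq:var}, the displayed minimum equals $2\nu$, and the last assertion follows.

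Let $(L_*,R_*)$ be the balanced factorization of $M$. By \eqref{eq:Srep}, the ratio $\tr(L_*^\top S_1L_*)/\nu$ is an average of $m$ i.i.d.\ variables with mean one and $L_{q/2}$ norm at most $K^2$. The same is true of $\tr(R_*^\top S_2R_*)/\nu$. By Lemma~\ref{lem:fn}, both ratios are at most $1+\delta$ outside an event of probability $Cm^{1-q/2}$. Comparing $(L_f,R_f)$ with $(\bar D_1^{-1}L_*,\bar D_2^{-1}R_*)\in\cS$ gives
\[
(1-\delta)(\fro L^2+\fro R^2)\le\tr(L^\top S_1L)+\tr(R^\top S_2R)\le2(1+\delta)\nu,
\]
which is the first inequality. Lemma~\ref{lem:str} gives $L^\top S_1L=R^\top S_2R$, and so
\[
(1-\delta)(L^\top L-R^\top R)=R^\top\big(S_2-(1-\delta)I\big)R-L^\top\big(S_1-(1-\delta)I\big)L .
\]
The right side is a difference of two positive semidefinite matrices. Since $\fro L^2+\fro R^2\ge2\nu$, their traces sum to at most $2(1+\delta)\nu-2(1-\delta)\nu=4\delta\nu$.
\end{proof}

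\section{Lower bounds for flat and norm-minimal solutions}\label{sec:lower}

Throughout this section $\cV=\RR^{d_1\times d_2}$ and $k\ge\dmin$, so the width imposes no rank constraint. The main result is that Theorem~\ref{thm:upper} cannot be improved.

\begin{thm}[Failure of flat solutions]\label{thm:lower}
There are numerical constants $C_0,c_1,c_2>0$ such that the following holds. Let $q>2$ and $C_0rd\le m\le c_1d_1d_2$. There are a matrix $\Mn$ of rank $r$ and a centered isotropic design with
\[
\|\ip AX\|_{L_q}\le2q\fro X\qquad\text{for all }X,
\]
such that with probability at least $\frac18\min\{1,c_2^{\,q}\Psi\}$, no flat solution has product $\Mn$.
\end{thm}

The design is Gaussian except for a rare large outlier. Rare spikes were used to defeat $\ell_1$ minimization in \cite{LM}, and its column-normalized version in \cite{Mendelson}. Here the outlier does no harm to the unweighted program. It acts through the weights $D_1,D_2$.

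\subsection{The effect of a single outlier}

After transposing, assume $d_1=d\ge d_2$. Put $n_j=\lfloor d_j/4\rfloor$. For large $C_0$ and small $c_1$ we have $r\le d_2/4$, so $r\le n_2\le n_1$ and $n_j\ge d_j/8$. Let $U,V$ consist of the first $r$ coordinate vectors in $\RR^{d_1}$ and $\RR^{d_2}$, and set $\Mn=UV^\top$.

Among the indices larger than $r$, choose disjoint sets $\cI_1,\cI_2,\cI_3$ of $n_1$ rows and disjoint sets $\cJ_1,\cJ_2,\cJ_3$ of $n_2$ columns. Draw five independent vectors of uniform random signs, each scaled to unit length: $\zeta\in\RR^r$, the vectors $x_1,x_2\in\RR^{d_1}$ supported on $\cI_1,\cI_2$, and the vectors $y_1,y_2\in\RR^{d_2}$ supported on $\cJ_1,\cJ_2$. Define $u=U\zeta$, $v=V\zeta$, and
\[
a=\sqrt r\,u+\sqrt{n_1}\,x_1,\qquad
\tilde a=\sqrt r\,v+\sqrt{n_2}\,y_1,\qquad
\Theta=\sqrt{n_2}\,ay_2^\top+\sqrt{n_1}\,x_2\tilde a^\top.
\]
The matrix $\Theta$ has a deterministic support $\Omega$. Its nonzero entries are products of distinct pairs of independent signs, so they are centered and orthonormal in $L_2$.

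The next lemma is deterministic. Its hypotheses say that the first $m-1$ measurements behave like typical Gaussian ones.

\begin{lemma}[One outlier]\label{lem:outlier}
Let $A_m=\sqrt{m\epsilon}\,\Theta$ with $\epsilon>0$. Suppose that
\begin{enumerate}
\item[(i)] $T_1=\frac1{md_2}\sum_{i<m}A_iA_i^\top$ and $T_2=\frac1{md_1}\sum_{i<m}A_i^\top A_i$ have eigenvalues in $[1/4,4]$;
\item[(ii)] for all $\lambda\in\RR^{m-1}$, the $\cI_3\times\cJ_3$ block of $\sum_{i<m}\lambda_iA_i$ has Frobenius norm at least $\frac12\sqrt{n_1n_2}\,\|\lambda\|_2$;
\item[(iii)] $\sum_{i<m}(x_1^\top A_iv)^2\le4m$ and $\sum_{i<m}(x_1^\top A_iy_1)^2\le4m$.
\end{enumerate}
If some flat solution has product $\Mn$, then $\epsilon<C_2\sqrt{m/(\rho d^2)}$, where $C_2\ge1$ is a numerical constant.
\end{lemma}

\begin{proof}
Since $y_2\perp\tilde a$ and $x_2\perp a$, the weights have the form
\begin{equation}\label{eq:Dspike}
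D_1^2=T_1+\epsilon_1aa^\top+\gamma_1x_2x_2^\top,\qquad
D_2^2=T_2+\epsilon_2\tilde a\tilde a^\top+\gamma_2y_2y_2^\top .
\end{equation}
Here $\gamma_1,\gamma_2\ge0$, while $\epsilon_1=\epsilon n_2/d_2$ and $\epsilon_2=\epsilon n_1/d_1$ lie in $[\epsilon/8,\epsilon/4]$. By Lemma~\ref{lem:str} and $k\ge\dmin$, the matrix $\Mn$ solves \eqref{eq:cvx}. The optimality conditions provide a dual certificate $Y=\sum_{i\le m}\lambda_iA_i$ with
\begin{equation}\label{eq:cert}
\op{D_1^{-1}YD_2^{-1}}\le1,\qquad\ip Y\Mn=\nuc{D_1\Mn D_2}.
\end{equation}
We bound $x_1^\top Yv$ and $x_1^\top Yy_1$ from above and from below.

\emph{Upper bounds.}
By \eqref{eq:Dspike}, \eqref{eq:cert}, and (i),
\begin{equation}\label{eq:bulk}
|x^\top Yy|\le\|D_1x\|_2\|D_2y\|_2\le4\|x\|_2\|y\|_2\qquad\text{whenever }x\perp a,x_2\text{ and }y\perp\tilde a,y_2 .
\end{equation}
So the $\cI_3\times\cJ_3$ block of $Y$ has operator norm at most $4$, and Frobenius norm at most $4\sqrt{n_2}$. The matrix $\Theta$ vanishes on this block, and (ii) gives $\|(\lambda_i)_{i<m}\|_2\le8/\sqrt{n_1}$. As $x_1^\top\Theta v=x_1^\top\Theta y_1=0$, hypothesis (iii) yields
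\begin{equation}\label{eq:up}
|x_1^\top Yv|\le16\sqrt{m/n_1},\qquad|x_1^\top Yy_1|\le16\sqrt{m/n_1}.
\end{equation}

\emph{The action of $Y$ on $u$ and $v$.}
Consider
\[
G_1=U^\top D_1^2U=U^\top T_1U+\epsilon_1r\zeta\zeta^\top,\qquad
G_2=V^\top D_2^2V=V^\top T_2V+\epsilon_2r\zeta\zeta^\top.
\]
The same vector $\zeta$ appears in both, so $G_1/16\preceq G_2\preceq16G_1$. The positive definite matrix $H=G_1^{-1/2}(G_1^{1/2}G_2G_1^{1/2})^{1/2}G_1^{-1/2}$ satisfies $HG_1H=G_2$. Testing this identity on eigenvectors of $H$ shows $\frac14I\preceq H\preceq4I$.

Put $L=UH^{1/2}$ and $R=VH^{-1/2}$. Then $LR^\top=\Mn$, and the pair $(D_1L,D_2R)$ is balanced. Therefore $\fro{D_1L}^2=\fro{D_2R}^2=\nuc{D_1\Mn D_2}$. By \eqref{eq:cert},
\[
\ip{D_1^{-1}YR}{D_1L}=\fro{D_1L}^2,\qquad\fro{D_1^{-1}YR}\le\fro{D_2R}=\fro{D_1L}.
\]
Equality in Cauchy--Schwarz forces $YR=D_1^2L$, that is, $YV=D_1^2UH$. In the same way $Y^\top U=D_2^2VH^{-1}$. Multiplying by $\zeta$ and using \eqref{eq:Dspike}, we find
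\begin{equation}\label{eq:action}
Yv=e+\mu a,\qquad Y^\top u=\tilde e+\tilde\mu\tilde a,
\end{equation}
where $\|e\|_2,\|\tilde e\|_2\le16$, the coefficient $\tilde\mu$ is real, and $\mu=\epsilon_1\sqrt r\,\zeta^\top H\zeta\ge\epsilon\sqrt r/32$.

\emph{Lower bounds.}
From \eqref{eq:action} we get $x_1^\top Yv\ge\epsilon\sqrt{rn_1}/32-16$. Together with \eqref{eq:up} and $m\ge n_1\ge d/8$, this gives
\begin{equation}\label{eq:eps1}
\epsilon\le C\sqrt{m/(rd^2)}
\end{equation}
for a numerical constant $C$. Next let $x=u-\sqrt{r/n_1}\,x_1$ and $y=v-\sqrt{r/n_2}\,y_1$. These vectors have length at most $\sqrt2$ and satisfy the orthogonality conditions in \eqref{eq:bulk}. Hence $|x^\top Yy|\le8$. By \eqref{eq:action}, both $|x^\top Yv|$ and $|u^\top Yy|$ are at most $16\sqrt2$, while $u^\top Yv\ge\epsilon r/32-16$. It follows that
\[
\frac r{\sqrt{n_1n_2}}\,x_1^\top Yy_1=(u-x)^\top Y(v-y)\ge\frac{\epsilon r}{32}-70 .
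\]
Comparing with \eqref{eq:up} gives, again with a numerical constant,
\begin{equation}\label{eq:eps2}
\epsilon\le C\max\Big\{1/r,\ \sqrt{m/(\dmin d^2)}\Big\}.
\end{equation}
By the definition of $\rho$, the bounds \eqref{eq:eps1} and \eqref{eq:eps2} together say $\epsilon\le C\sqrt{m/(\rho d^2)}$.
\end{proof}

We now choose the size and frequency of the outlier.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\epsilon=C_2\sqrt{m/(\rho d^2)},\qquad\xi=\sqrt{m\epsilon},\qquad p=\tfrac12\min\{1/m,\ \xi^{-q}\}.
\]
Since $\rho\le d\le m$, we have $\xi\ge1$, and so $p\le p\xi^2\le p\xi^q\le1/2$. Let $\Gamma$ have independent centered Gaussian entries, of variance $(1-p\xi^2)/(1-p)$ on $\Omega$ and $1/(1-p)$ elsewhere. These variances lie in $[1/2,2]$. Let $A$ equal $\xi\Theta$ with probability $p$, and $\Gamma$ otherwise.

This design is centered and isotropic. Hypercontractivity for polynomials of degree two in random signs \cite[Theorem 9.21]{OD} gives $\|\ip\Theta X\|_{L_q}\le(q-1)\fro X$. Therefore
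\[
\|\ip AX\|_{L_q}\le\big(\sqrt{2(q-1)}+p^{1/q}\xi(q-1)\big)\fro X\le2q\fro X .
\]
The probability that exactly one sample is an outlier equals
\[
mp(1-p)^{m-1}\ge mp/2=\tfrac14\min\{1,C_2^{-q/2}\Psi\}.
\]
Condition on this event, on the index of the outlier, which we relabel as $m$, and on its sign vectors. The other samples are independent copies of $\Gamma$. By Lemma~\ref{lem:outlier}, it suffices to show that (i)--(iii) hold with probability at least $1/2$.

For $N\ge n$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver12}. We use $t=\sqrt m/10$, with $C_0$ large and $c_1$ small.

For each column index $j$, rescale the entries of $A_1e_j,\dots,A_{m-1}e_j$ to have variance one. The matrix they form has singular values in $[0.8\sqrt m,1.2\sqrt m]$. Thus $\frac1m\sum_{i<m}A_ie_je_j^\top A_i^\top$ has eigenvalues in $[1/4,4]$. Averaging over $j$, and arguing likewise for rows, gives (i). For (ii), the entries in the block have a common variance of at least one; take $N=n_1n_2$ and $n=m-1$, and use $m\le64c_1n_1n_2$. For (iii), each of $x_1^\top A_iv$ and $x_1^\top A_iy_1$ is Gaussian with variance at most two; take $N=m-1$ and $n=1$. The total failure probability is at most $2(d_1+d_2+3)e^{-m/200}\le1/2$. The theorem follows with $c_2=C_2^{-1/2}$.
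\end{proof}

\subsection{Sample complexity and comparison with minimal norm}

Let $m_{\rm flat}$ be the least positive integer with the following property: for every $m\ge m_{\rm flat}$, every $(q,K)$-regular design, and every $\Mn$ of rank $r$, flat solutions recover $\Mn$ with probability at least $0.9$.

\begin{cor}[Sample complexity]\label{cor:sample}
Let $q>2$, and let $K$ exceed a constant depending only on $q$. Then $cm_\star\le m_{\rm flat}\le Cm_\star$, where $m_\star$ is given by \eqref{eq:mstar}.
\end{cor}

\begin{proof}
View $\Psi$ as a function of a real variable $m$. Then $\Psi(m_1)=1$, and $m^{q/2-1}\Psi(m)=(\rho d^2/m)^{q/4}$ is nonincreasing. Thus $\Psi(m)\le(m_1/m)^{q/2-1}$ for $m\ge m_1$, with the reverse inequality for $m\le m_1$. The upper bound now follows from Theorem~\ref{thm:upper}.

For the lower bound, we first check that $m_{\rm flat}\ge rd$. Take a subspace of dimension $rd$ in which almost every matrix has rank $r$. For a fixed $\cA$, each fiber of $\cA$ contains at most one recovered target. If $m<rd$, the recovered targets therefore form a null set in the subspace. By Fubini's theorem, some target of rank $r$ is recovered with probability zero.

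Now take $m=\lfloor c\min\{d_1d_2,m_1\}\rfloor$ with $c$ small. If $m<C_0rd$, then $m_\star\le Crd$ and we are done. Otherwise Theorem~\ref{thm:lower} gives a design with failure probability at least $1/8$. It is $(q,K)$-regular by the Paley--Zygmund inequality, so $m_{\rm flat}>m$.
\end{proof}

The design in Theorem~\ref{thm:lower} is isotropic. By the last assertion of Theorem~\ref{thm:reg}, its norm-minimal solutions recover $\Mn$ with high probability once $m\ge Crd$. For $q<4$ and square matrices of bounded rank, small norm thus beats flatness by a power of $d$. The opposite separation comes from a simple scaling example.

\begin{prop}[Failure of norm-minimal solutions]\label{prop:norm}
Let $m\le(d_1-r)d_2$ and $\eta\in(0,1)$, and let $\Mn$ be supported on its first $r$ rows. Let $A=\diag(tI_r,I_{d_1-r})Z$, where $Z$ is standard Gaussian. If $t>0$ is small enough, depending on all these parameters, then with probability at least $1-\eta$ every norm-minimal solution satisfies
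\[
\EE_A\ip A{LR^\top-\Mn}^2\ge(1-\eta)^2\,\EE_A\ip A\Mn^2 .
\]
In contrast, Theorem~\ref{thm:upper} applies to this design with constants independent of $t$.
\end{prop}

\begin{proof}
Write $A_i=\diag(tI_r,I_{d_1-r})Z_i$. Almost surely, the map $X\mapsto(\ip{Z_i}X)_i$ sends the matrices whose first $r$ rows vanish onto $\RR^m$. Choose such a matrix $X_0$, not depending on $t$, with $\ip{Z_i}{X_0}=\ip{Z_i}\Mn$ for all $i$. Then $\cA(tX_0)=b$. By \eqref{eq:var}, every norm-minimal solution has $\fro{LR^\top}\le t\nuc{X_0}$. For small $t$, this is at most $\eta\fro\Mn$ with probability at least $1-\eta$. The first $r$ rows alone then contribute at least $t^2(1-\eta)^2\fro\Mn^2$ to the prediction error, while $\EE_A\ip A\Mn^2=t^2\fro\Mn^2$.
\end{proof}

\section{Neural networks with quadratic activations and general inputs}\label{sec:nn}

A teacher network with $r$ quadratic neurons computes $x\mapsto x^\top\Mn x$ for a symmetric matrix $\Mn\in\RR^{d\times d}$ of rank at most $r$. Suppose $\Mn$ has $r_1$ positive and $r_2$ negative eigenvalues, and put $r=r_1+r_2$. As in \cite[Section 7]{DDFH}, we fit a student with $k_1\ge r_1$ positive and $k_2\ge r_2$ negative neurons by minimizing
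\[
f(U_1,U_2)=\frac1m\sum_{i=1}^m\big(x_i^\top(U_1U_1^\top-U_2U_2^\top-\Mn)x_i\big)^2,\qquad U_j\in\RR^{d\times k_j}.
\]
A minimizer is flat if its Hessian trace is smallest among all minimizers. The case $r_2=k_2=0$ is covariance estimation from quadratic samples.

\begin{thm}[Exact recovery of the teacher]\label{thm:nn}
Let $q>2$ and $\mu\ge1$. Let $x_1,\dots,x_m$ be independent copies of $Pz$, where $P$ is any invertible matrix and $z$ has independent coordinates satisfying
\[
\EE z_j=0,\qquad\EE z_j^2=1,\qquad\EE z_j^4\ge1+1/\mu,\qquad\EE|z_j|^{2q}\le\mu .
\]
There is a constant $C$, depending only on $q$ and $\mu$, such that if $m\ge Crd$, then with probability at least $1-C\Psi$ flat solutions exist and all satisfy $U_1U_1^\top-U_2U_2^\top=\Mn$.
\end{thm}

\begin{proof}
We first check that $zz^\top$ is standard in the symmetric variant. For martingale differences $\delta_j$ and $p\ge2$, the inequalities of Burkholder and Minkowski give $\|\sum_j\delta_j\|_{L_p}^2\le C_p\sum_j\|\delta_j\|_{L_p}^2$. Hence $\|u^\top z\|_{L_{2q}}\le C\|u\|_2$, and \eqref{eq:mom} follows by Cauchy--Schwarz. For symmetric $X$, the decomposition
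\[
z^\top Xz-\tr X=\sum_j\Big(X_{jj}(z_j^2-1)+2z_j\sum_{l<j}X_{jl}z_l\Big)
\]
is a sum of martingale differences, so $\|z^\top Xz\|_{L_q}\le|\tr X|+C\fro X$. On the other hand,
\[
\EE(z^\top Xz)^2=(\tr X)^2+\sum_j(\EE z_j^4-1)X_{jj}^2+2\sum_{j\ne l}X_{jl}^2\ge(\tr X)^2+\fro X^2/\mu .
\]
The Paley--Zygmund inequality yields \eqref{eq:sb}.

Theorem~\ref{thm:upper} therefore applies to $A_i=x_ix_i^\top$. With probability at least $1-C\Psi$, the matrix $D:=D_1=D_2$ is invertible and $\Mn$ is the only symmetric solution of \eqref{eq:cvx}. At a minimizer of $f$, direct differentiation gives
\[
\tr\nabla^2f=\frac8m\sum_i\big(\fro{A_iU_1}^2+\fro{A_iU_2}^2\big)=8d\,\big(\fro{DU_1}^2+\fro{DU_2}^2\big).
\]
This expression is coercive, so flat solutions exist. By Sylvester's law of inertia, $D\Mn D$ has $r_1$ positive and $r_2$ negative eigenvalues. Its spectral decomposition provides a minimizer of $f$ whose Hessian trace is $8d\nuc{D\Mn D}$. So for any flat solution, the feasible matrix $X=U_1U_1^\top-U_2U_2^\top$ satisfies
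\[
\nuc{DXD}\le\fro{DU_1}^2+\fro{DU_2}^2\le\nuc{D\Mn D}.
\]
We conclude that $X=\Mn$.
\end{proof}

\section{Conclusion and discussion}\label{sec:concl}

Flatness selects a nuclear norm whose weights are estimated from the data. The estimate adapts to any Kronecker covariance, which the unweighted norm does not, but a single large measurement can distort it. With four moments the distortion is harmless and $O(rd)$ samples suffice. With fewer, its cost is given by \eqref{eq:mstar}, up to constant factors.

The lower bound has a specific scope. It concerns exact recovery by wide factorizations, and it is a worst case over regular designs, which may depend on $m$. We do not claim that $\Psi$ is sharp for smaller classes, such as independent entries, bilinear designs, or the quadratic designs of Section~\ref{sec:nn}. In particular, we do not know whether eight moments of the inputs are needed there for the sample size $O(rd)$. Under heavy tails our recovery guarantee is for each fixed target; the sharp sample size for recovering all targets at once is not determined here. Finally, matrix completion does not satisfy Definition~\ref{def:reg} with a dimension-free $K$, and so lies outside these results.

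\end{document}
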